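# On Approximating the Minimal EJR Quota in Multiwinner Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

Becker and Frank associate with every approval election the smallest quota at which extended justified representation (EJR) can be satisfied, and they show that it is NP-hard to compute. We ask within which factor this quota can be approached. For committee size $k$, its value can be estimated in polynomial time within a factor of $3k^22^k$. Under the Gap Exponential Time Hypothesis (Gap-ETH), it cannot be estimated within $(2-\varepsilon)^k$ for any $\varepsilon>0$. Proportional approval voting, sequential Phragmén, and other standard rules can miss it by a factor of $2^{k-1}-1$ for every $k\ge4$. Nevertheless, we give a deterministic polynomial-time rule that is within $1.9^k$ of the optimum on every instance. Thus, under Gap-ETH, electing a near-optimal committee admits an exponentially better ratio than estimating the optimum. The same hypothesis excludes polynomial-time rules with ratio $1.05^k$. For ballots of fixed maximum size $d\ge2$, ratio $O(k^{d-1})$ is achievable, and this exponent is optimal unless P = NP.

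## 1 Introduction

Proportionality axioms for approval-based committee elections promise representation to groups of like-minded voters that reach a quota. With $n$ voters and $k$ seats, EJR sets this quota to $n/k$. Many profiles allow the same promise to be kept for much smaller groups. Becker and Frank [2025] therefore scale the quota by a parameter $\alpha$ and study $\alpha^*_{\mathrm{EJR}}(I)$, the infimum of the values at which EJR remains satisfiable in the instance $I$.

Since this value is often far below 1, it is natural to ask how many times the optimal quota a rule needs. Consider candidates $a,b,c_1,c_2,c_3$ and $k=4$. For every $S\subseteq\{c_1,c_2,c_3\}$, there are $|S|+1$ voters with ballot $S\cup\{a\}$. In addition, each candidate other than $a$ has seven supporters who approve nobody else.

If $a$ is left out, no group can claim more representatives at any quota above one voter per seat. Standard proportional rules, however, elect $a$, who has twenty supporters. They thereby leave seven voters with identical ballots unrepresented, and need seven times the optimal quota.

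Becker and Frank observe factors above four in their experiments. We determine how fast this factor can grow and how much of the growth efficient rules can avoid.

**Our Contributions.** We distinguish two tasks: *estimating* the optimal quota, and *electing* a committee that comes close to it. For estimation, the best polynomial-time factor grows like $2^k$, assuming Gap-ETH. Standard rules lose a factor of this order as well. Our main result is a polynomial-time rule with ratio $1.9^k$ on all instances. These statements are compatible because the quota achieved by a given committee is itself hard to estimate. The rule guarantees a comparison between two numbers without approximating either of them.

Table 1 collects our results. We do not determine the best base for electing, and our rule is not designed to be practical.

| Task | Factor achieved in polynomial time | Factor excluded |
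|---|---|---|
| Estimating $\alpha^W_{\mathrm{EJR}}$ for given $W$ | $k2^k$ (Prop. 4.2) | $(2-\varepsilon)^k$, under Gap-ETH (Thm. 5.3) |
| Estimating $\alpha^*_{\mathrm{EJR}}$ | $3k^22^k$ (Prop. 4.2) | $(2-\varepsilon)^k$, under Gap-ETH (Thm. 5.3) |
| Electing | $1.9^k$ (Thm. 6.1) | $1.05^k$, under Gap-ETH (Thm. 6.5) |
| Electing, ballots of size at most $d$ | $O(k^{d-1})$ (Thm. 7.1) | $k^{d-1-\varepsilon}$, if P ≠ NP (Thm. 7.1) |

*Table 1: Approximability of the minimal EJR quota. In the last row, $d\ge2$ is fixed.*

## 2 Related Work

EJR is due to Aziz et al. [2017], who also showed that verifying it is coNP-complete. Casey and Elkind [2025] showed that it remains satisfiable at the Droop quota. Janson [2018] studies the thresholds that particular methods guarantee across all profiles. Bardal et al. [2025] measure instance-dependent quotas in ordinal elections.

The closest work is that of Becker and Frank [2025]. They prove that computing $\alpha^*_{\mathrm{EJR}}$ is NP-hard, and that common rules can have an additive gap of $k^2/(k+1)^2$ for the weaker axiom JR. They give no multiplicative guarantees, and we know of none in the literature for EJR on unrestricted profiles. For a given committee, the analogous quota can be computed efficiently for EJR+ [Becker and Frank, 2025] and PJR+ [Springham, 2026]. For the core, it can be approximated within a logarithmic factor [Munagala et al., 2022].

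Other objectives whose approximability has been studied include maximin support [Cevallos and Stewart, 2021], the number of seats needed for JR [Elkind et al., 2021], and the number of represented voters per cohesive group [Tao et al., 2025]. Feige and Jozeph [2015] separate estimation from approximation in the opposite direction to ours: for their problems, estimation is the easier task.

Our exponential lower bounds start from a theorem of Chalermsook et al. [2020], which builds on Manurangsi [2017]. Our rule borrows two ideas. One is the search for a common kernel with a well-spread remainder, familiar from sunflower arguments [Alweiss et al., 2021]. The other is greedy selection with geometric Thiele weights [see Lackner and Skowron, 2023].

## 3 Preliminaries

An instance consists of a set $N$ of $n$ voters, a set $C$ of $m$ candidates, ballots $A_v\subseteq C$, and a committee size $k<m$. Voters are listed individually in the input. A committee is a $k$-subset of $C$. For $T\subseteq C$, let
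$$N_T=\{v\in N:T\subseteq A_v\}\qquad\text{and}\qquad u_v(T)=|A_v\cap T|.$$
We write $N_c$ for $N_{\{c\}}$. A *private* voter of $c$ is one with ballot $\{c\}$.

**Definition 3.1** (Becker and Frank, 2025). A committee $W$ satisfies *$\alpha$-EJR* if, for each $\ell\in[k]$, every group of at least $\alpha\ell n/k$ voters with $\ell$ commonly approved candidates contains a voter with $u_v(W)\ge\ell$. The infimum of these $\alpha$ is $\alpha^W_{\mathrm{EJR}}$, and $\alpha^*_{\mathrm{EJR}}=\min_W\alpha^W_{\mathrm{EJR}}$.

It is convenient to measure quotas in voters per seat. Put
$$D_W(T)=\{v\in N_T:u_v(W)<|T|\},\qquad q(W)=\max_{1\le|T|\le k}\frac{|D_W(T)|}{|T|},$$
and $q^*=\min_Wq(W)$. Then $\alpha^W_{\mathrm{EJR}}=\frac kn\,q(W)$. The set $D_W(T)$ is empty if $T\subseteq W$, and it is disjoint from $N_W$ whenever $|T|\le k$. If $q^*>0$, then $q^*$ belongs to $Q=\{i/\ell:i\in[n],\ \ell\in[k]\}$.

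**Definition 3.2.** A rule has *ratio* $\rho(k)$ if every committee $W$ that it returns satisfies $q(W)\le\rho(k)\,q^*$. A *$\rho$-estimate* of $x$ is a number in $[x,\rho x]$.

Approval voting (AV) elects $k$ candidates with the most supporters. Proportional approval voting (PAV) maximizes $\sum_v\sum_{j=1}^{u_v(W)}1/j$. For sequential Chamberlin–Courant (seq-CC), seq-Phragmén, and the quota-adapted method of equal shares ($\alpha$-MES) and greedy justified candidate rule ($\alpha$-GJCR), we use the definitions of Becker and Frank [2025]. We only need that each of these four rules begins by electing a candidate with the most supporters.

We write $H$ for the binary entropy function and use $\sum_{i\le\delta r}\binom ri\le2^{H(\delta)r}$ for $\delta\le1/2$.

## 4 Multiplicative Guarantees for the Quota

### 4.1 General Properties

A committee $O$ divides the voters into *types* $N[P]=\{v:A_v\cap O=P\}$ for $P\subseteq O$. The factor $2^k$ arises because an unelected candidate has few supporters of each type. The type $N[O]=N_O$ is an exception, since its voters can never complain.

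**Lemma 4.1.** *Let $O$ be any committee.*

*(a) For every $T\subseteq C$, at most $kq(O)$ voters in $N_T\setminus N_O$ have $u_v(O)<|T|$. In particular, $|N[P]\cap N_c|\le kq(O)$ for $P\subsetneq O$ and $c\notin O$.*

*(b) If $T\not\subseteq O$ and $|T|\le k$, then $|N_T\setminus N_O|\le k\,2^{k-|T|+1}q(O)$.*

*Proof.* For $|T|\le k$, part (a) follows from the definition of $q(O)$. For larger $T$, the voters in question lie in $D_O(T')$ for any $k$-subset $T'$ of $T$. The special case is $T=P\cup\{c\}$.

For (b), choose $B$ with $T\cap O\subseteq B\subseteq O$ and $|B|=|T|-1$. Classify the voters of $N_T\setminus N_O$ by $R=A_v\cap(O\setminus B)$. There are $2^{k-|T|+1}$ classes. The voters of class $R$ approve all of $T\cup R$ and have $u_v(O)\le|B|+|R|<|T\cup R|$. Now apply (a) to each class. ∎

### 4.2 Worst-Case Analysis of Existing Rules

Let $e(W)=\max_{c\notin W}|N_c\setminus N_W|$. This number is computable in polynomial time.

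**Proposition 4.2.** *Every committee satisfies $q(W)\le e(W)\le k2^kq(W)$. Moreover, $e(W)\le3k^22^kq^*$ if $W$ is returned by AV, and $e(W)\le3k^32^kq^*$ if $W$ is returned by PAV. In particular, a $3k^22^k$-estimate of $\alpha^*_{\mathrm{EJR}}$ can be computed in polynomial time.*

*Proof.* The first inequality holds because $D_W(T)\subseteq N_c\setminus N_W$ for $c\in T\setminus W$. The second is Lemma 4.1(b) with $|T|=1$.

Let $O$ be optimal, and put $Y=N_O$ and $b=k2^kq^*$. Then $|N_c\setminus Y|\le b$ for all $c\notin O$. We may assume $W\ne O$. For $w\in W\setminus O$ and $o\in O\setminus W$, replacing $w$ by $o$ does not increase the score of the rule. Hence
$$|N_o\setminus N_w|\le\gamma\,|N_w\setminus N_o|\le\gamma b,$$
where $\gamma=1$ for AV and $\gamma=k$ for PAV. This gives $|N_o\setminus Y|\le(\gamma+1)b$. Since $Y\subseteq N_o$, summing over $w$ also gives $|Y\setminus N_W|\le k\gamma b$. Therefore $e(W)\le(\gamma+1+k\gamma)b\le3k\gamma b$. ∎

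The example from the introduction shows that the base 2 cannot be improved for these rules.

**Theorem 4.3.** *For $k\ge4$, each of AV, PAV, seq-CC, seq-Phragmén, $\alpha$-MES, and $\alpha$-GJCR has ratio at least $2^{k-1}-1$, regardless of tie-breaking.*

*Proof.* Let $C=\{a,b,c_1,\dots,c_{k-1}\}$. For every $S\subseteq\{c_1,\dots,c_{k-1}\}$, create $|S|+1$ voters with ballot $S\cup\{a\}$. Give every candidate other than $a$ exactly $2^{k-1}-1$ private voters.

For $W=C\setminus\{a\}$ and $T\ni a$, the set $D_W(T)$ consists of the voters with ballot $T$. Thus $q(W)=1$. Every committee containing $a$ has quota at least $2^{k-1}-1$, so it suffices to show that all six rules elect $a$.

Removing $a$ from $C$ lowers the PAV score by $2^{k-1}$, whereas removing $b$ lowers it by $2^{k-1}-1$. Hence PAV elects $a$. Furthermore,
$$|N_a\setminus N_{c_i}|=k2^{k-3}>2^{k-1}-1=|N_{c_i}\setminus N_a|=|N_b|.$$
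So $a$ is the unique most approved candidate, and the other rules elect her too. ∎

## 5 Estimating the Optimal α-value

We now show that the base in Proposition 4.2 is optimal under Gap-ETH. This hypothesis asserts that, for some constants $\gamma,\eta>0$, no randomized algorithm running in time $O(2^{\gamma r})$ distinguishes satisfiable 3-CNF formulas with $r$ variables and $O(r)$ clauses from those in which every assignment violates an $\eta$-fraction of the clauses.

**Theorem 5.1** (Chalermsook et al., 2020). *Assuming Gap-ETH, there are constants $\gamma_0,t_0>0$ with the following property. For all integers $\kappa\ge t\ge t_0$, no algorithm distinguishes, in time $O_{\kappa,t}(|V|^{\gamma_0\sqrt t})$, graphs $G=(V,E)$ that contain a $\kappa$-clique from graphs with no subgraph $K_{t,t}$.*

In our reductions, the edges of $G$ become candidates. A voter draws a random set of vertices and approves edges inside it. The edges of a clique then have many common supporters, while equally many edges of a $K_{t,t}$-free graph have very few. The next lemma makes this precise and is proved in the appendix.

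**Lemma 5.2.** *Fix $\delta\in(0,1/2)$, a rational $p\in(0,1]$, and an integer $t$. Let $k$ be sufficiently large and $\kappa=\lceil2\sqrt k\rceil$. Given $G=(V,E)$, one can construct a multiset of subsets of $E$ whose uniformly random member $X$ has the following properties.*

*(a) $\Pr[J\subseteq X]\le2p^{|J|}$ for all $J\subseteq E$ with $|J|\le k$.*

*(b) If $G$ has a $\kappa$-clique, then for every $j\le k$ some $J\subseteq E$ of size $j$ satisfies $\Pr[J\subseteq X]\ge2^{-\delta k}p^j$.*

*(c) If $G$ is $K_{t,t}$-free and $|J|\ge\delta k$, then $\Pr[J\subseteq X]\le2^{-k}$.*

*The construction takes time $O_{k,\delta,p}(|V|^{c})$ for an absolute constant $c$.*

**Theorem 5.3.** *Assume Gap-ETH and let $0<\varepsilon<1$. No algorithm with running time $f(k)(nm)^{O(1)}$ computes a $(2-\varepsilon)^k$-estimate of $\alpha^*_{\mathrm{EJR}}$ for all sufficiently large $k$. The same holds for estimating $\alpha^W_{\mathrm{EJR}}$ for a given committee $W$.*

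*Proof.* Choose $\delta$ with $2^{1-\delta-H(\delta)}>2-\varepsilon$, and apply Lemma 5.2 with $p=1$. The candidates are the edges of $G$ and a set $W_0$ of $k$ further candidates. For every $X$ in the multiset and every $S\subseteq W_0$, create a voter with ballot $X\cup S$. Let $n_0$ be the number of these voters, and give each member of $W_0$ another $n_0$ private voters. Then $q(W_0)\le n_0$, while every other committee has quota at least $n_0$. Hence $q^*=q(W_0)$.

If $G$ has a $\kappa$-clique, take for $T$ the $k$ edges provided by (b). This yields
$$q^*\ge n_0\,2^{-\delta k}(1-2^{-k})/k.$$

Now let $G$ be $K_{t,t}$-free, and let $T$ contain exactly $j$ edges. If $j\ge\delta k$, then $|D_{W_0}(T)|\le n_02^{-k}$ by (c). Otherwise, a voter in $D_{W_0}(T)$ has $S\supseteq T\cap W_0$ and $|S\setminus T|<j<\delta k$. At most $2^{H(\delta)k}$ sets $S$ qualify. Therefore
$$q^*\le n_0\,2^{(H(\delta)-1)k}.$$

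For large $k$, the two bounds differ by more than a factor of $(2-\varepsilon)^k$. An algorithm as in the statement would thus distinguish the two cases in time $O_k(|V|^{c'})$, with $c'$ independent of $t$ and $k$. Choose $t\ge t_0$ with $\gamma_0\sqrt t>c'$, and then $k$ sufficiently large. This contradicts Theorem 5.1. ∎

## 6 Electing a Near-Optimal Committee

In the instances above, the optimal committee is obvious and only its quota is hidden. Theorem 5.3 therefore leaves room for a rule with a better ratio.

**Theorem 6.1.** *There is a deterministic polynomial-time rule that returns, on every instance, a committee $W$ with $\alpha^W_{\mathrm{EJR}}\le1.9^k\,\alpha^*_{\mathrm{EJR}}$.*

The rule controls complaints about sets of $\ell$ candidates in two ways. First, it elects candidates that an optimal committee must contain. This limits each complaining group to roughly $2^{k-\ell}q^*$ voters. Second, it fills the remaining seats greedily, halving a voter's weight for each representative she receives. This limits the group to roughly $2^\ell1.8^kq^*$ voters. The geometric mean of the two bounds is $3.6^{k/2}q^*$. Voters who approve the entire optimal committee need separate treatment.

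Three cases can be handled directly.

- If $k$ is below an absolute constant, we try all committees and all sets $T$.
- A committee has quota 0 exactly when it contains every ballot of size at most $k$ and is contained in every larger ballot. Such a committee is easily found if one exists.
- If $q^*>0$ and $n\le1.8^k$, every committee satisfies $q(W)\le n\le k\,1.8^kq^*$, which suffices for large $k$.

Until the proof of Theorem 6.1 is complete, we therefore assume that $k$ is large, $q^*>0$, and $n>1.8^k$. For the analysis, we fix an optimal committee $O$, define types with respect to $O$, and write
$$Y=N_O,\qquad q=q^*,\qquad \bar q=10k^3q.$$

### 6.1 Identifying Necessary Candidates

The *platform* of a nonempty group $S\subseteq N$ is $\bigcap_{v\in S}A_v$. For each candidate with at least one supporter, we run the following procedure, starting from the set of her supporters.

Given a part $S$, let $c$ be a candidate outside its platform with the most supporters in $S$. If $c$ exists and $|S\cap N_c|>|S|/(2k)$, split $S$ into $S\cap N_c$ and $S\setminus N_c$ and continue with both. Otherwise, $S$ is final.

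A *bloc* is a final part whose platform has fewer than $k$ members. Every split produces two nonempty parts, so all blocs are found in polynomial time. For $x>0$, let $F_x$ be the union of the platforms of all blocs with more than $2kx$ voters. Put $F=F_q$, and note that $F_x\supseteq F$ for $x\le q$.

**Lemma 6.2.**

*(a) $F\subseteq O$.*

*(b) If $P\subsetneq O$ and $P\not\subseteq F$, then $|N[P]|\le\bar q$.*

*(c) If $T\not\subseteq F$ and $|T|\le k$, then $|N_T\setminus Y|\le2^{k-|T|}\bar q$.*

*Proof.* (a) Let $S$ be a bloc with platform $Z\not\subseteq O$. Each member of $O\setminus Z$ has at most $|S|/(2k)$ supporters in $S$. So at least half of $S$ approves nobody in $O\setminus Z$. These voters lie in $D_O(Z)$, and thus $|S|\le2kq$.

(b) Suppose $P\subsetneq O$ and $|N[P]|>10k^3q$. We show that every $o\in P$ belongs to $F$. Follow one path through the splitting of $N_o$. At a split by $c$, move to the supporters of $c$ if $c\in P$, and to the other part otherwise. Call the step *external* if $c\notin O$. By Lemma 4.1(a), an external step discards at most $kq$ voters of $N[P]$. Other steps discard none.

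We bound the number of external steps. Put $b=k2^kq$, so that $|N_c\setminus Y|\le b$ for $c\notin O$. At the first external step, the current part $S$ still contains $N[P]$. Hence any $o'\in O\setminus P$ lies outside the platform of $S$, and the choice of $c$ gives
$$|S\cap N_c|\ge|S\cap N_{o'}|\ge|S\cap Y|.$$
It follows that $|(S\cap Y)\setminus N_c|\le|(S\cap N_c)\setminus Y|\le b$. So at most $b$ voters of $Y$ survive this step.

At any later external step, the current part satisfies $|S|<2k|S\cap N_c|\le4kb$. Each such step multiplies its size by at most $1-1/(2k)$. After $1+6k^2$ external steps, it would have at most $4kb\,e^{-3k}\le kq$ voters. However, it would still contain more than $10k^3q-7k^3q$ voters of $N[P]$, a contradiction.

The path therefore ends in a final part with more than $3k^3q>2kq$ voters of $N[P]$. Its platform contains $o$. It contains no member of $O\setminus P$ and, by Lemma 4.1(a), no candidate outside $O$. So this part is a bloc, and $o\in F$.

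(c) If $T\not\subseteq O$, use Lemma 4.1(b). Otherwise, sum (b) over the sets $P$ with $T\subseteq P\subsetneq O$. ∎

### 6.2 Locating the Fully Represented Voters

Lemma 6.2 does not bound the set $Y$, which may be arbitrarily large. Its voters commonly approve $k$ candidates, so a good committee must fully represent all but a few of them. We can locate them with sufficient accuracy.

**Lemma 6.3.** *One can compute in polynomial time a set $\hat Y\subseteq N$ with $|\hat Y\setminus Y|\le kq$ and $|Y\setminus\hat Y|\le1.89^kq$.*

The idea is to look at the supporters of some $o\in O\setminus F$. If few of them lie outside $Y$, they already approximate $Y$. Otherwise, a tenth of $O$ appears among the $11k$ candidates most popular with these supporters. Since $n>1.8^k$, we can afford to try all subsets of those candidates. The proof is in the appendix.

### 6.3 Filling the Remaining Seats

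Given $W\subseteq C$, assign weight $2^{-u_v(W)}$ to each voter $v\notin\hat Y$. Let
$$s_W(c)=\sum_{v\in N_c\setminus\hat Y}2^{-u_v(W)}.$$

> **Algorithm 1: Electing a Near-Optimal Committee**
>
> Compute the blocs and $\hat Y$. For each $x\in Q$, in increasing order:
>
> 1. Let $C_x=\{c\in C:|\hat Y\setminus N_c|\le kx\}$.
> 2. Skip this $x$ unless $F_x\subseteq C_x$ and $|F_x|\le k\le|C_x|$.
> 3. Start with $W=F_x$. While $|W|<k$, add a candidate $c\in C_x\setminus W$ maximizing $s_W(c)$.
> 4. If $s_W(c)\le410k^3\,1.8^k\,x$ for all $c\in C\setminus W$, return $W$.

**Lemma 6.4.** *Algorithm 1 returns a committee at some $x\le q$.*

*Proof.* We show that the iteration $x=q$ succeeds if it is reached. We have $F\subseteq O\subseteq C_q$ by Lemmas 6.2 and 6.3, so the iteration is not skipped. Let $r=k-|F|$, and define
$$U=\{v\notin\hat Y:\ v\in Y\text{ or }A_v\cap O\not\subseteq F\},\qquad \Phi(W)=\sum_{v\in U}2^{-u_v(W)}.$$

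Suppose $W\supseteq F$ and $c\notin W$. A supporter of $c$ outside $U\cup\hat Y$ has a type $P\subseteq F$ with $P\ne O$. Such a supporter can exist only if $c\notin O$. By Lemma 4.1(a), these supporters have total weight at most
$$kq\sum_{P\subseteq F}2^{-|P|}\le1.5^k\bar q. \tag{1}$$
It is therefore enough to show that the final committee has $\Phi(W)\le40\cdot1.8^k\bar q$. Suppose not. As $\Phi$ never increases, it then exceeds this value throughout Step 3.

Consider a round with current set $W$, and let $h=|O\setminus W|\ge1$. Voters in $U$ who approve fewer than $h/4$ members of $O\setminus W$ are not in $Y$. By Lemma 6.2(b), their total weight is at most
$$\bar q\,1.5^{k-h}\,2^{H(1/4)h}\le1.8^k\bar q\le\Phi(W)/40,$$
where we use $2^{H(1/4)}<1.76$. By averaging, some $o\in O\setminus W$ has $s_W(o)\ge\frac{39}{160}\Phi(W)$.

The chosen candidate scores at least as much. By (1), at most $\Phi(W)/40$ of her score comes from outside $U$. Her supporters in $U$ thus have weight at least $\Phi(W)/5$. Their weights are halved, so the round multiplies $\Phi$ by at most $0.9$.

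Initially, Lemmas 6.2(b) and 6.3 give
$$\Phi(F)\le\bar q\,1.5^{k-r}2^r+2^{r-k}\,1.89^kq\le2\bar q\,1.5^{k-r}2^r.$$
After $r$ rounds, we get $\Phi(W)\le2\bar q\,1.5^{k-r}1.8^r\le2\cdot1.8^k\bar q$, a contradiction. ∎

*Proof of Theorem 6.1.* Algorithm 1 runs in polynomial time. Let $W$ be its output, obtained at $x\le q$. Then $F\subseteq W\subseteq C_x$. Take $T\not\subseteq W$ with $|T|=\ell\le k$, and divide $D_W(T)$ into three parts.

- The part inside $\hat Y$ lies in $\hat Y\setminus N_W$ and has at most $k^2q$ voters.
- The part inside $Y\setminus\hat Y$ has at most $1.89^kq$ voters.
- The remaining part has at most $2^{k-\ell}\bar q$ voters by Lemma 6.2(c). Its voters all approve a candidate $c\in T\setminus W$ and have weight at least $2^{-\ell}$. By Step 4, it also has at most $41\cdot2^\ell1.8^k\bar q$ voters.

Taking the geometric mean of the last two bounds, we obtain
$$|D_W(T)|\le\bigl(k^2+1.89^k+65k^3\,3.6^{k/2}\bigr)q.$$
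Since $\sqrt{3.6}<1.9$, this is at most $1.9^kq$ for large $k$. ∎

### 6.4 A Lower Bound for All Efficient Rules

An exponential loss remains unavoidable under Gap-ETH.

**Theorem 6.5.** *Assuming Gap-ETH, no rule with running time $f(k)(nm)^{O(1)}$ has ratio $1.05^k$ for all sufficiently large $k$.*

The reduction offers two uses for half of the seats. They can satisfy visible groups of moderate size, or weaken the complaint of a larger group that exists only if the graph has a clique. Choosing well requires knowing whether that group exists. The details are in the appendix.

## 7 Restricted Domains

The preceding lower bounds use ballots whose length is not bounded by a constant. When voters approve only a few candidates, the best ratio is polynomial in $k$, and we can determine its exponent.

**Theorem 7.1.** *Fix $d\ge2$ and consider instances with $|A_v|\le d$ for all voters. AV has ratio $O(k^{d-1})$ on these instances. Unless P = NP, no polynomial-time rule has ratio $k^{d-1-\varepsilon}$ on them, for any $\varepsilon\in(0,1)$.*

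*Proof.* For $k\le d$, the upper bound follows from Proposition 4.2. Let $k>d$ and let $O$ be optimal. A candidate outside $O$ has supporters only of types $P$ with $|P|<d$, and at most $dq^*$ of each. She therefore has $O(k^{d-1})q^*$ supporters. AV minimizes the largest support of an unelected candidate, and this support bounds $q(W)$.

For the lower bound, we use such a rule to approximate Independent Set. Let $G$ have $r$ vertices and independence number $h$, where we try all values of $h$. We find a set of at least $h$ vertices that contains no $d$-clique. This is trivial if $G$ has no $d$-clique, so assume it has one.

Create $B=r^{\lceil2d/\varepsilon\rceil}$ candidates for each vertex. For every $d$-clique and every choice of one candidate per vertex of the clique, create a voter approving these $d$ candidates. Let $k=(r-h)B$.

If we leave out the candidates of an independent set of size $h$, every voter has at least $d-1$ representatives. Since all ballots are distinct, $q^*\le1$. The rule thus returns $W$ with
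$$q(W)\le(rB)^{d-1-\varepsilon}<(B/r)^{d-1}.$$
As $hB$ candidates are unelected, at least $h$ vertices have at least $B/r$ unelected candidates each. These vertices contain no $d$-clique. Otherwise, some candidate would have at least $(B/r)^{d-1}$ unrepresented supporters.

Among these vertices, the constructive Ramsey argument of Erdős and Szekeres [1935] finds an independent set of size $\lfloor h^{1/(d-1)}\rfloor$ in polynomial time. This approximates Independent Set within $2r^{1-1/(d-1)}$. However, approximating it within $r^{1-\eta}$ is NP-hard for every $\eta>0$ [Zuckerman, 2007]. ∎

## 8 Conclusion

Under Gap-ETH, the best base for efficiently estimating the minimal EJR quota is exactly 2. Standard voting rules lose a factor of the same order, but a polynomial-time rule can do exponentially better on every instance.

The best base for such rules lies between 1.05 and 1.9 under the same hypothesis. We have not optimized either constant. It also remains open whether the exponential lower bounds follow from FPT ≠ W[1], and whether a rule simple enough for actual elections can achieve a base below 2.

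## A Omitted Proofs

### A.1 Proof of Lemma 5.2

We first build a small sample space. Let $\Omega$ be a finite set, $\pi\in(0,1]$ a rational number, and $g$ a positive integer. Draw $h:\Omega\to[M]$ from a universal hash family [Carter and Wegman, 1979], where $M=\lceil g^2\pi^{-g}\rceil$. Such a family has $O(\max(|\Omega|,M)^2)$ members, and two distinct elements collide with probability at most $1/M$.

Select each element of $[M]$ independently with probability $\pi$, and let $R$ be the preimage of the selection. For $|J|\le g$, we have $\Pr[J\subseteq R]=\mathbb E\,\pi^{|h(J)|}$. Hence
$$\pi^{|J|}\le\Pr[J\subseteq R]\le\pi^{|J|}+g^2/M\le2\pi^{|J|}. \tag{2}$$
This distribution is uniform on a multiset of size $O_{\pi,g}(|\Omega|^2)$.

Put $a=\lfloor\delta k/\kappa\rfloor$ and $g=\lceil(k+1)/a\rceil$. For large $k$, we have $\kappa\le g=O(\sqrt k)$. Draw $R_1\subseteq V$ with parameters $(2^{-a},g)$. Independently, draw $R_2\subseteq E$ with parameters $(p,k)$. Let $X$ consist of the edges in $R_2$ with both endpoints in $R_1$.

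Property (a) is (2) for $R_2$. For (b), a $\kappa$-clique has at least $k$ edges, and its vertices lie in $R_1$ with probability at least $2^{-a\kappa}\ge2^{-\delta k}$.

For (c), a $K_{t,t}$-free graph on at most $g$ vertices has $O_t(g^{2-1/t})=o(k)$ edges [Kővári et al., 1954]. For large $k$, any set of at least $\delta k$ edges therefore spans at least $g$ vertices. These all lie in $R_1$ with probability at most $2\cdot2^{-ag}\le2^{-k}$. ∎

### A.2 Proof of Lemma 6.3

For a candidate $c$, let $K_c$ consist of $c$ and the $11k$ candidates with the most supporters in $N_c$, or of all candidates if $m<11k$. For $Z\subseteq C$, let $T_Z$ consist of the $k$ candidates with the most supporters in $N_Z$.

Form a list of all sets $T_Z$ with $Z\subseteq K_c$ for some $c$, together with all sets $F_x$ of size $k$ for $x\in Q$. Choose a listed set $T$ maximizing $|N_T|$, and put $\hat Y=N_T$. This takes polynomial time, since $2^{11k}\le n^{13}$.

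We have $\hat Y\setminus Y=D_O(T)$, so $|\hat Y\setminus Y|\le kq$. It remains to find a listed set $T'$ with
$$|N_{T'}|\ge|Y|-k\,1.88^k\bar q. \tag{3}$$
Indeed, (3) implies $|Y\setminus\hat Y|\le k\,1.88^k\bar q+kq\le1.89^kq$ for large $k$.

If $F=O$, take $T'=O$. Otherwise, fix $o\in O\setminus F$.

**Claim.** Some $Z\subseteq O\cap K_o$ satisfies $|N_Z\setminus Y|\le1.88^k\bar q$.

Given the claim, each member of $O$ is approved by all but at most $1.88^k\bar q$ voters of $N_Z$. The same then holds for each member of $T_Z$. As $Y\subseteq N_Z$, the set $T'=T_Z$ satisfies (3).

*Proof of the claim.* Let $B=N_o\setminus Y$. If $|B|\le1.88^k\bar q$, take $Z=\{o\}$. So assume $|B|>1.88^k\bar q$, and define
$$B'=\{v\in B:0.3k\le u_v(O)\le0.7k\}.$$
By Lemma 6.2(b) and $2^{H(0.3)}<1.85$, we have $|B\setminus B'|\le2\cdot1.85^k\bar q$. For large $k$, this is at most $|B|/1000$.

Call a candidate *popular* if she has at least $|Y|+|B|/5$ supporters in $N_o$. Every popular candidate is approved by at least a fifth of $B$. For members of $O$, the converse holds as well.

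Let $Z$ be the set of popular members of $O$, which includes $o$. Averaging $u_v(O)$ over $B$ gives
$$|Z|+\frac{k-|Z|}{5}\ge0.299k,$$
so $|Z|\ge k/10$. Lemma 6.2(c) now yields $|N_Z\setminus Y|\le2^{0.9k}\bar q\le1.88^k\bar q$. To obtain $Z\subseteq K_o$, it suffices to show that fewer than $10k$ popular candidates lie outside $O$.

Suppose that there are $10k$ such candidates. Each is approved by at least $0.199|B'|$ voters of $B'$. Put $j=\lfloor0.07k\rfloor$, and let $L$ be a uniformly random $(j+1)$-subset of these candidates. A voter who approves $x$ of them approves all of $L$ with probability at least $\bigl(\max(x-j,0)/(10k)\bigr)^{j+1}$. By convexity, some $L$ satisfies
$$|N_L\cap B'|\ge0.192^{\,j+1}|B'|\ge(7/37)^{j+1}|B'|. \tag{4}$$

For an upper bound, consider the voters in $N_L\cap B'$ with $u_v(O)=u$. Each of them approves $\binom uj$ sets $R\subseteq O$ of size $u-j$. Since $|L\cup R|=u+1$, Lemma 4.1(a) shows that each $R$ is approved by at most $kq$ of them. Their number is thus at most
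$$kq\,\frac{\binom k{u-j}}{\binom uj}=kq\,\frac{\binom ku}{\binom{k-u+j}{j}}.$$
We sum over $u$, using $k-u\ge0.3k$ and Stirling's formula. This gives
$$|N_L\cap B'|\le k^{O(1)}\,2^k\,(7/37)^{0.07k}\,(30/37)^{0.3k}\,q.$$
Together with (4), it follows that $|B'|\le k^{O(1)}\bigl(2\,(30/37)^{0.3}\bigr)^kq$. Since $2\,(30/37)^{0.3}<1.879$, this contradicts $|B'|\ge0.999\cdot1.88^k\bar q$ for large $k$. ∎

### A.3 Proof of Theorem 6.5

Choose $\delta>0$ with $1.05\cdot3^\delta<\sqrt{10/9}$. Let $k=2s$, and apply Lemma 5.2 with $p=2/3$. The candidates are the edges of $G$ and three further disjoint sets $C^1,C^2,C^3$ of size $s$ each.

Create $n_0$ *main* voters, one for each point of the uniform product space that describes the following random ballot. The ballot contains $X$, each member of $C^1$ with probability $1/2$, and each member of $C^2$ with probability $1/3$, all independently. Note that $n_0\ge6^s$. Put
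$$\tau=(20/27)^s,\qquad W_0=C^1\cup C^3,\qquad W_1=C^1\cup C^2.$$
Give each member of $W_0$ exactly $\lceil\tau n_0\rceil\le2\tau n_0$ private voters.

*Case 1: $G$ is $K_{t,t}$-free.* Only main voters can complain about $W_0$. Let $T$ contain $j$ edges and $i$ members of $C^2$. If $j\ge\delta k$, Lemma 5.2(c) gives $|D_{W_0}(T)|\le4^{-s}n_0$.

Otherwise, a complaining voter approves all of $T\cap C^1$ and fewer than $i+j$ other members of $C^1$. Hence
$$\frac{|D_{W_0}(T)|}{n_0}\le3^{-i}2^{-s}\sum_{l<i+j}\binom sl\le3^j2^{-s}\sum_{l=0}^s\binom sl3^{-l}\le3^{\delta k}(2/3)^s.$$
Thus $q(W_0)\le3^{\delta k}(2/3)^sn_0$, while every other committee has quota at least $\tau n_0$. The quotient of these bounds is $3^{-\delta k}(10/9)^{k/2}>1.05^k$. A rule with ratio $1.05^k$ must return $W_0$.

*Case 2: $G$ has a $\kappa$-clique.* Choose $l\le s$ with $\binom sl(2/3)^l\ge(5/3)^s/(s+1)$. Let $T$ be the set of $l+1$ edges from Lemma 5.2(b). Counting the voters who approve $T$ and exactly $l$ members of $C^1$ gives
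$$q(W_0)\ge\frac{2^{-\delta k}(5/6)^s}{2k(s+1)}\,n_0.$$

We compare this with $W_1$. If $T$ meets $C^3$, then $|N_T|\le2\tau n_0$. Otherwise, only main voters can complain. Let $T$ consist of $j$ edges and a set $T'\subseteq W_1$. For a random main voter $v$, put $\xi=u_v(W_1\setminus T')$, and let $\pi_w\in\{1/2,1/3\}$ be the probability that she approves $w\in W_1$. By Lemma 5.2(a),
$$\frac{|D_{W_1}(T)|}{n_0}\le2p^j\Pr[T'\subseteq A_v,\ \xi<j]\le2\,\mathbb E\bigl[\mathbf 1_{T'\subseteq A_v}\,p^{\xi}\bigr]=2\prod_{w\in T'}\pi_w\prod_{w\in W_1\setminus T'}\Bigl(1-\frac{\pi_w}{3}\Bigr).$$
Since $\pi_w\le1-\pi_w/3$, this is at most $2(5/6)^s(8/9)^s=2\tau$. Hence $q^*\le2\tau n_0$, and for large $k$,
$$q(W_0)\ge\frac{2^{-\delta k}(9/8)^{k/2}}{4k(s+1)}\cdot2\tau n_0>1.05^k\,q^*.$$
The rule cannot return $W_0$.

Checking whether the output equals $W_0$ therefore distinguishes the two cases. With $t$ and $k$ chosen as in the proof of Theorem 5.3, this contradicts Theorem 5.1. ∎
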